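# An $(e-o(1))\,\gamma^2\ln(1/\gamma)$ Profit Guarantee for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uncapacitated facility location problem with its original, unshifted objective,

$$\max_{S\subseteq I}\quad Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i,\qquad b_{ij},c_i\ge 0 .$$

Let $Z^*$ be the optimal profit and let $C=\sum_{i\in I}c_i$. Ageev and Sviridenko (1999) approximate $Z+C$ within the factor $2(\sqrt2-1)$, which guarantees no profit when $Z^*$ is small compared with $C$. We ask how much profit can be found in that case.

We give a randomized polynomial-time algorithm that, on instances with $Z^*\ge\gamma C$, earns expected profit at least $(e-o(1))\gamma^2\ln(1/\gamma)\,C$ as $\gamma\to0$, even under a cardinality constraint. Assuming the Unique Games Conjecture, it is NP-hard to improve the constant $e$. We obtain asymptotically matching bounds of the same kind for every limit on the number of sites from which a client yields revenue. For comparison, we show that for $\gamma\le1/\sqrt2$ a value $\gamma C$ of the usual linear relaxation guarantees profit exactly $2\gamma^2C/(1+2\gamma)$ in the unconstrained problem.

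**Keywords:** facility location, approximation algorithm, semidefinite programming, performance guarantee, Unique Games

## 1 Introduction

An instance of the uncapacitated facility location problem (UFLP) consists of sites $I=\{1,\dots,m\}$, clients $J$, and nonnegative rational revenues $b_{ij}$ and opening costs $c_i$. The task is

$$\max_{S\subseteq I}\ Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i, \tag{1}$$

where $Z(\emptyset)=0$. We write $Z^*$ for the optimum and $C=\sum_{i\in I}c_i>0$ for the cost of opening everything. An instance has *frequency at most $k$* if each client has $b_{ij}>0$ for at most $k$ sites. Here $k\in\{2,3,\dots,\infty\}$, and $k=\infty$ imposes no restriction.

Cornuejols, Fisher and Nemhauser [8] proposed to measure the quality of a solution from a trivial lower bound on $Z$. If the revenues are normalized so that $\min_i b_{ij}=0$, this amounts to approximating $Z+C$. They obtain the ratio $1-1/e$, also under a constraint $|S|\le K$. Ageev and Sviridenko [1] obtain $2(\sqrt2-1)$ without the constraint, and show that this is the integrality gap of their linear relaxation. For frequency 2 the best ratio is about $0.954$ under the Unique Games Conjecture (UGC) [4].

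The shift by $C$ is large. The guarantee of [1] ensures a positive profit only if $Z^*>0.207\,C$, and any fixed ratio below 1 becomes vacuous when $Z^*/C$ is small. This suggests the following question: *if the optimal profit is at least $\gamma C$, how much actual profit can be found in polynomial time?* Closely related is the question of what ratio survives when only a small fraction $\theta$ of the shift is added.

The nearest result that we know is due to Feige, Immorlica, Mirrokni and Nazerzadeh [9]. If some solution has revenue $r$ and cost $c$, they find profit at least $r-c-c\ln(r/c)$, and this is best possible in terms of $r$ and $c$. In our terms their bound is $(\gamma-\ln(1+\gamma))C\sim\gamma^2C/2$.

We answer the question asymptotically as $\gamma\to0$, including the leading constant. Put $L=\ln(1/\gamma)$ and

$$A_k=\begin{cases}\dfrac{e^2L^2}{2(k-1)}, & k\le L,\\[2mm] \dfrac{k^2e^{2L/k}}{2(k-1)}, & L\le k\le 2L,\\[2mm] \dfrac{ekL}{k-1}, & 2L\le k<\infty,\end{cases}\qquad\qquad A_\infty=eL. \tag{2}$$

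For frequency at most $k$, a randomized algorithm earns $(1-o(1))A_k\gamma^2C$ in expectation, with or without a cardinality constraint (Theorem 1). Under UGC it is NP-hard to earn $(1+o(1))A_k\gamma^2C$ (Theorem 2). Both error terms are uniform in $k$. So the threshold has order $\gamma^2\ln^2(1/\gamma)$ for fixed frequency, and it is asymptotically $e\gamma^2\ln(1/\gamma)$ in general. It follows that, under UGC, the best ratio for the unconstrained objective $Z+\theta C$ is

$$(1+o(1))\sqrt{2e\,\theta\ln(1/\theta)}\qquad(\theta\to0).$$

The logarithms come from semidefinite programming. For the linear relaxation the corresponding ratio is exactly $1-(1+\sqrt{2\theta})^{-2}$ for all $\theta\in(0,1]$, and at $\theta=1$ this is the constant of [1]. No instance-independent linear strengthening of size $2^{m^{o(1)}}$ does better (Section 5). We do not determine the best polynomial-time ratio for a fixed $\theta$.

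The question is analogous to the Max-Cut gain problem [7, 14]. Our algorithm combines three known devices: the small extra opening probability of [1], rounding at a high Gaussian threshold [11, 10], and pipage rounding [2]. The reduction follows the scheme of [13]. For $k=2$ its test is essentially that of Austrin, Khot and Safra [3]. A proof of UGC [12] has recently been announced [17]; we keep UGC as an explicit hypothesis.

## 2 The covering form of UFLP and two lemmas

We use the reduction of [1]. Order the revenues of a client as $b_{(1)}\ge\dots\ge b_{(m)}\ge b_{(m+1)}=0$. Whenever $b_{(r)}>b_{(r+1)}$, form the set of the client's $r$ best sites and give it weight $b_{(r)}-b_{(r+1)}$. Doing this for all clients produces sets $T_l$ with $|T_l|\le k$ and weights $f_l>0$ such that

$$Z(S)=\sum_l f_l\,\mathbf 1[S\cap T_l\ne\emptyset]-\sum_{i\in S}c_i .$$

Conversely, a weighted set can be regarded as a client who pays its weight when one of its sites is open.

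Write $y(T)=\sum_{i\in T}y_i$. The linear relaxation is

$$\max\ \sum_l f_lz_l-\sum_i c_iy_i\quad\text{subject to}\quad z_l\le y(T_l),\quad 0\le y_i,z_l\le1. \tag{LP}$$

For $x\in[0,1]^I$ let

$$\tilde Z(x)=\sum_l f_l\Big(1-\prod_{i\in T_l}(1-x_i)\Big)-\sum_i c_ix_i .$$

**Lemma 1** (pipage rounding [2]). *Let $K$ be an integer and let $x\in[0,1]^I$ satisfy $x(I)\le K$. Then a set $S$ with $|S|\le K$ and $Z(S)\ge\tilde Z(x)$ can be found in polynomial time.*

*Proof.* The function $\tilde Z$ is convex along any line on which one coordinate increases and another decreases at the same rate. Moving to the better end of such a segment makes one of two fractional coordinates integral. Repeat until at most one fractional coordinate is left. The function is linear in that coordinate, and both of its roundings are feasible. □

Let $Q(t)$ be the probability that a standard normal variable exceeds $t$. If $Q(t)=\mu$, let $\Gamma_\alpha(\mu)=\Pr[X>t,\,Y>t]$, where $X,Y$ are jointly normal, standard, and have correlation $-\alpha$.

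**Lemma 2.** *Let $t\ge0$ and $\mu=Q(t)$. Then*

$$\Gamma_\alpha(\mu)\le\mu^2e^{-\alpha t^2}\qquad(0\le\alpha\le1), \tag{3}$$

$$\Gamma_\alpha(\mu)\ge(1-e^{-t-1/2})\,\mu^2e^{-(\alpha+6\alpha^2)(t+1)^2}\qquad(0\le\alpha\le\tfrac12). \tag{4}$$

*Proof.* The standard bounds $s\le -Q'(s)/Q(s)\le s+1$ for $s\ge0$ give, for $d\ge0$,

$$\mu e^{-d(t+d+1)}\le Q(t+d)\le\mu e^{-td-d^2/2}.$$

The case $\alpha=1$ is trivial. Otherwise $\Pr[Y>t\mid X=x]=Q\big((t+\alpha x)/\sqrt{1-\alpha^2}\big)$. For $x>t$ this is at most $Q(t+\alpha t)\le\mu e^{-\alpha t^2}$, which proves (3).

The event $t<X\le t+1$ has probability at least $(1-e^{-t-1/2})\mu$. On this event, for $\alpha\le1/2$, the argument of $Q$ is at most $(t+\alpha(t+1))(1+\alpha^2)\le t+d$, where $d=(\alpha+2\alpha^2)(t+1)$. Since $d(t+d+1)\le(\alpha+6\alpha^2)(t+1)^2$, we obtain (4). □

We shall also need a compact form of (2). Define

$$G(u)=\begin{cases}u/e,&0\le u\le1,\\ u^2e^{-u},&1\le u\le2,\\ 4/e^2,&u\ge2.\end{cases}$$

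This function is concave and nondecreasing, and $G(u)\ge u^2e^{-u}$. For finite $k$,

$$A_k=\frac{2L^2}{(k-1)\,G(2L/k)}. \tag{5}$$

As $G$ is concave and $G(0)=0$, the product $kG(2L/k)$ is nondecreasing in $k$. Hence $A_k$ is nonincreasing in $k$, and $eL\le A_k\le e^2L^2/2$ for $L\ge2$.

From now on $A=A_k$. In Sections 3 and 4, $\gamma$ is small enough in terms of $\varepsilon$, and $o(1)$ refers to $\gamma\to0$, uniformly in $k$ and in the instance.

## 3 An algorithm based on a semidefinite relaxation

We allow a constraint $|S|\le K$ with $K\ge1$. In this section $Z^*$ is the constrained optimum, and $K=m$ gives problem (1).

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\gamma_0>0$ with the following property. Given $\gamma\in(0,\gamma_0]$ and an instance of frequency at most $k$, a randomized algorithm finds a set $S$ with $|S|\le K$ and*

$$\mathbf E\,Z(S)\ge 2A\gamma Z^*-(1+\varepsilon)A\gamma^2C .$$

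*Its running time is polynomial in the input size and in $\ln(1/\gamma)$. In particular, if $Z^*\ge\gamma C$, then $\mathbf E\,Z(S)\ge(1-\varepsilon)A\gamma^2C$.*

Add to (LP) the constraint $y(I)\le K$, symmetric variables $y_{ij}$ with $y_{ii}=y_i$, and the constraints

$$z_l\le y(T_l)-y_{ij}\qquad(i,j\in T_l,\ i\ne j), \tag{6}$$

$$(y_{ij}-y_iy_j)_{i,j\in I}\succeq0. \tag{7}$$

By the Schur complement, (7) is a linear matrix inequality. Every feasible $S$ gives a feasible point with $y_{ij}=y_iy_j$. We therefore have a semidefinite relaxation of polynomial size. As usual, we treat its solution and the Gaussian sampling as exact. The numerical errors can be made exponentially small and absorbed in $\varepsilon$.

Set

$$\rho=2A\gamma,\qquad\beta=(1+\varepsilon)A\gamma^2,\qquad\tau=\gamma L^{10},$$

and define $t$ by $Q(t)=\tau$. Then

$$\rho/\tau\le e^2L^{-8},\qquad\beta\le\gamma\rho,\qquad\rho^2\le15L^2\beta,\qquad(2-o(1))L\le t^2\le2L. \tag{8}$$

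The algorithm has three steps.

1. Solve the relaxation. Call site $i$ *heavy* if $y_i\ge L^{-3}$, and *light* otherwise.
2. Sample a centered Gaussian vector with covariance matrix (7), and rescale its coordinates to variables $g_i$ of variance 1. A coordinate of variance zero is replaced by an independent standard normal variable. Put $\xi_i=\mathbf 1[g_i>t]/\tau$ for heavy $i$, and $\xi_i=1$ for light $i$.
3. Put $s_i=\min\{\beta,\rho y_i\}$ and $x_i=\rho y_i\xi_i+s_i$. Apply Lemma 1 to $x$.

For every outcome of step 2,

$$x_i\le2\rho y_i/\tau\le y_i .$$

Thus $x\in[0,1]^I$ and $x(I)\le K$, as Lemma 1 requires. Also $\mathbf Ex_i=\rho y_i+s_i\le2\rho y_i$, and $s_i=\beta$ for heavy $i$.

The term $\rho y_i$ alone would give each set its proportional share of revenue, were it not for the loss that occurs when two of its sites are open together. The next proposition shows that the terms $s_i$ pay for this loss.

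**Proposition 1.** *For every $l$, we have $\mathbf E\big[1-\prod_{i\in T_l}(1-x_i)\big]\ge\rho z_l$.*

*Proof.* Drop the index $l$. For every $D\subseteq T$,

$$1-\prod_{i\in T}(1-x_i)\ge\sum_{i\in D}x_i-\sum_{\{i,j\}\subseteq D}x_ix_j, \tag{9}$$

where the last sum runs over unordered pairs of distinct sites.

*Case 1: $y(T)\ge z+L^{-7}$.* Take a minimal $D\subseteq T$ with $y(D)\ge z+L^{-7}$. Then $y(D)\le3$. We have $\mathbf Ex_ix_j\le(2\rho y_i/\tau)(2\rho y_j)$. Hence the expectation of the right side of (9) is at least

$$\rho(z+L^{-7})-18\rho^2/\tau,$$

which is at least $\rho z$ by (8).

*Case 2: $y(T)<z+L^{-7}$.* Take $D=T$. Since $y(T)\ge z$, it suffices to prove that

$$\sum_{\{i,j\}\subseteq T}\mathbf Ex_ix_j\le\sum_{i\in T}s_i. \tag{10}$$

Note that $y(T)<1+L^{-7}<2$.

If $i$ is light, then $x_i\le2\rho y_i$ is not random, so the pairs containing $i$ contribute at most $8\rho^2y_i$. This is at most $\rho y_i$. By (8) it is also at most $120\beta/L\le\beta$. These pairs are therefore paid for by $s_i$.

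Let $H$ be the set of heavy sites in $T$, and let $h=|H|$. We may assume $h\ge2$, and we have $h\le\min\{k,2L^3\}$. It remains to bound the contribution of the pairs inside $H$ by $h\beta$.

For distinct $i,j\in H$, constraint (6) gives

$$y_{ij}<L^{-7}\le y_iy_j/L .$$

The covariance of the two coordinates is thus negative, and in particular neither has variance zero. The correlation of $g_i$ and $g_j$ is

$$\frac{y_{ij}-y_iy_j}{\sqrt{y_i(1-y_i)y_j(1-y_j)}}\le-(1-1/L)\sqrt{y_iy_j}.$$

Put $\lambda=(1-1/L)t^2$. By (3), $\mathbf E\xi_i\xi_j\le e^{-\lambda\sqrt{y_iy_j}}$. Since $G$ is concave and nondecreasing and majorizes $u^2e^{-u}$,

$$\sum_{\{i,j\}\subseteq H}y_iy_j\,\mathbf E\xi_i\xi_j\le\frac1{\lambda^2}\sum_{\{i,j\}\subseteq H}G\Big(\lambda\,\frac{y_i+y_j}2\Big)\le\frac1{\lambda^2}\binom h2G\Big(\frac{\lambda\,y(H)}h\Big).$$

Now $\lambda\,y(H)\le2L$ and $\lambda=(2-o(1))L$. By (5) and $A_h\ge A$, the last expression is at most

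$$\frac{hL^2}{\lambda^2A_h}\le(1+o(1))\frac h{4A}.$$

Consequently

$$\sum_{\{i,j\}\subseteq H}\mathbf Ex_ix_j\le(1+o(1))\frac{h\rho^2}{4A}+h\beta(2\rho+h\beta)=(1+o(1))\,hA\gamma^2\le h\beta .$$

This proves (10). □

*Proof of Theorem 1.* By Lemma 1 and Proposition 1,

$$\mathbf E\,Z(S)\ge\rho\sum_lf_lz_l-\sum_ic_i(\rho y_i+\beta)\ge\rho Z^*-\beta C.\qquad\square$$

The ratio $Z^*/C$ need not be known in advance. If $Z^*>0$, subadditivity of $Z$ shows that the best single site has profit between $Z^*/m$ and $Z^*$. It is then enough to try a geometric sequence of values of $\gamma$ and keep the best output.

## 4 Hardness of approximation

We now show that Theorem 1 is asymptotically optimal, already without the cardinality constraint.

An instance of Unique Games is a probability distribution on constraints $(u,v,\pi)$. Here $u$ and $v$ come from disjoint vertex sets $U$ and $V$, and $\pi$ is a permutation of $\{1,\dots,R\}$. A labelling $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(u))$. The value of the instance is the largest probability of satisfying a constraint. UGC [12] asserts that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

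**Theorem 2.** *Assume UGC. For every $\varepsilon>0$ there is $\gamma_0>0$ such that the following holds for every fixed $\gamma\in(0,\gamma_0]$ and every $k$. Among instances of (1) of frequency at most $k$, it is NP-hard to distinguish*

$$Z^*\ge\gamma C\qquad\text{from}\qquad Z^*\le(1+\varepsilon)A\gamma^2C .$$

Choose a rational $\gamma'$ with $\gamma<\gamma'\le(1+1/L)\gamma$, and put

$$h=\min\{k,\lfloor2L\rfloor\},\qquad p=\frac1{\max\{h,\lceil L\rceil\}},\qquad w=\frac{p+\gamma'}{hp},\qquad\alpha=\frac p{1-p},\qquad\delta=\gamma^3 .$$

Then $hp\le1$ and $1\le2Lp\le2$. Moreover,

$$A=\frac{1+o(1)}{2(h-1)p^2e^{-2Lp}}. \tag{11}$$

To see this, note that $G(2L/h)=(1+o(1))(2Lp)^2e^{-2Lp}$, with exact equality when $h\ge L$. So (11) holds for $A_h$ by (5). If $h<k$, both $A_h$ and $A$ equal $(1+o(1))eL$.

Let $X^1,\dots,X^h\in\{0,1\}^R$ be the following random strings. Independently for each coordinate $r$, the vector $(X^1_r,\dots,X^h_r)$ is each of the $h$ unit vectors with probability $p$, and is zero otherwise. Each $X^a$ has the $p$-biased product distribution.

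For $F:\{0,1\}^R\to[0,1]$, let $\mu=\mathbf EF(X^1)$ and

$$W(F)=w\,\mathbf E\Big[1-\prod_{a=1}^h\big(1-F(X^a)\big)\Big]-\mu .$$

Let $\hat F(B)$, for $B\subseteq\{1,\dots,R\}$, be the coefficients of $F$ in the orthonormal $p$-biased Fourier basis. Our proof uses the following special case of a theorem of Mossel.

**Fact** ([16], Theorem 1.14). *For $p\in(0,1/2)$ and $\delta>0$ there is $\kappa>0$, independent of $R$, with the following property. If $F:\{0,1\}^R\to[0,1]$ satisfies $\sum_{B\ni r}\hat F(B)^2\le\kappa$ for all $r$, then $\mathbf EF(X^1)F(X^2)\ge\Gamma_\alpha(\mu)-\delta$.*

Fix this $\kappa$, and define the damped influences

$$\operatorname{Inf}_r(F)=\sum_{B\ni r}(1-\delta)^{2|B|}\hat F(B)^2 .$$

Each of them is convex in $F$ and at most 1, and their sum is at most $1/\delta$.

Suppose that they are all at most $\kappa$. The function with coefficients $(1-\delta)^{|B|}\hat F(B)$ is obtained from $F$ by the noise operator. It is therefore $[0,1]$-valued with mean $\mu$, and the Fact applies to it. We have $\mathbf EF(X^1)F(X^2)=\sum_B(-\alpha)^{|B|}\hat F(B)^2$, and the damping changes this sum by at most $\max_n2n\delta\alpha^n\le\delta$. Hence

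$$P_2:=\mathbf EF(X^1)F(X^2)\ge\Gamma_\alpha(\mu)-2\delta. \tag{12}$$

A lower bound on pairs does not suffice for a sharp constant, because the overlaps might be concentrated on a few heavily covered clients. The next proposition rules this out. Its proof uses the duality between entropy and Hölder-type inequalities (see [5]).

**Proposition 2.** *If $h\ge3$ and $p\le e^{-4}$, then every $F:\{0,1\}^R\to[0,1]$ satisfies*

$$P_3:=\mathbf EF(X^1)F(X^2)F(X^3)\le\mu^{9/4}.$$

*Proof.* We show that, for nonnegative functions $\psi_1,\psi_2,\psi_3$,

$$\mathbf E\prod_{a=1}^3\psi_a(X^a)\le\prod_{a=1}^3\|\psi_a\|_{4/3}. \tag{13}$$

This suffices because $F^{4/3}\le F$. Applying (13) one coordinate at a time reduces it to $R=1$. By continuity we may assume that the $\psi_a$ are positive.

Let $H_p(s)=s\ln(s/p)-s+p\ge0$. For $s\in[0,1]$,

$$H_p(s)=(s-p)^2\int_0^1\frac{(1-u)\,du}{p+u(s-p)}\ge\frac{(s-p)^2}{(1-p)^2}H_p(1)\ge\frac{3(s-p)^2}{(1-p)^2}.$$

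Also, $\ln x\le x-1$ gives $H_{1-p}(1-s)\le(s-p)^2/(1-p)$. Thus the relative entropy between the Bernoulli laws with means $s$ and $p$ satisfies

$$D(s\|p)=H_p(s)+H_{1-p}(1-s)\le\tfrac43H_p(s).$$

Let $\omega$ be the law of $(X^1,X^2,X^3)$. Let $\nu$ be the law whose density with respect to $\omega$ is proportional to $\prod_a\psi_a(X^a)$. Write $\nu_a$ for its mass on the $a$th unit vector and $\nu_0$ for its mass at zero. Then $\nu_a$ is also the $\nu$-mean of $X^a$, and

$$D(\nu\|\omega)=H_{1-3p}(\nu_0)+\sum_{a=1}^3H_p(\nu_a)\ge\tfrac34\sum_{a=1}^3D(\nu_a\|p).$$

Therefore

$$\ln\mathbf E\prod_a\psi_a=\sum_a\mathbf E_\nu\ln\psi_a-D(\nu\|\omega)\le\tfrac34\sum_a\Big(\mathbf E_\nu\ln\psi_a^{4/3}-D(\nu_a\|p)\Big).$$

By Jensen's inequality the $a$th bracket is at most $\ln\mathbf E\psi_a^{4/3}$. This proves (13). □

**Proposition 3.** *If $\operatorname{Inf}_r(F)\le\kappa$ for all $r$, then $W(F)\le(1+\varepsilon/2)A\gamma^2$.*

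*Proof.* We use $wh-1=\gamma'/p$ and $w\ge1/h\ge1/(2L)$.

Suppose for the moment that $\gamma\le\mu\le1/2$, and write $\mu=Q(t)$. Then $t^2\le2L$ and $\alpha=p+O(L^{-2})$. So (4) gives

$$\Gamma_\alpha(\mu)\ge(1-o(1))(1-e^{-t-1/2})\,\mu^2e^{-2Lp}. \tag{14}$$

We distinguish three ranges of $\mu$.

*Range 1: $\mu\le\gamma$.* The union bound gives

$$W(F)\le\gamma'\mu/p\le2(L+1)\gamma^2\le A\gamma^2 .$$

*Range 2: $\gamma<\mu\le\gamma L^4$.* Here $t\to\infty$ and $\delta=o(\mu^2)$. By (12) and (14), $P_2\ge(1-o(1))\mu^2e^{-2Lp}$. By Proposition 2, $hP_3=o(\mu^2)$ when $h\ge3$. Three terms of inclusion–exclusion (two if $h=2$) now give

$$\begin{aligned}W(F)&\le w\Big(h\mu-\binom h2P_2+\binom h3P_3\Big)-\mu\\&\le\frac{\gamma'}p\,\mu-(1-o(1))\frac{h-1}2e^{-2Lp}\mu^2 .\end{aligned}$$

The maximum of this quadratic over all $\mu$ is

$$\frac{(1+o(1))\gamma^2}{2(h-1)p^2e^{-2Lp}},$$

which equals $(1+o(1))A\gamma^2$ by (11).

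*Range 3: $\mu>\gamma L^4$.* As $(1-e^{-1/2})e^{-2}>1/20$, (14) yields $\Gamma_\alpha(\mu)\ge\mu^2/20$ for $\mu\le1/2$. Since $\Gamma_\alpha$ is nondecreasing, $\Gamma_\alpha(\mu)\ge\mu^2/80$ throughout the range. Hence $P_2\ge\mu^2/100$ by (12). The inequality

$$1-\prod_a\big(1-F(X^a)\big)\le\sum_aF(X^a)-F(X^1)F(X^2)$$

then gives $W(F)\le3L\gamma\mu-\mu^2/(200L)<0$. □

*Proof of Theorem 2.* Take a Unique Games instance with a sufficiently small $\eta$. For a permutation $\pi$ and a string $X$, define $\pi X$ by $(\pi X)_{\pi(r)}=X_r$.

The sites are the pairs $(v,x)\in V\times\{0,1\}^R$. The cost of $(v,x)$ is the marginal probability of $v$ times the $p$-biased probability of $x$. Thus $C=1$.

To define the clients, draw $u$ from its marginal distribution. Then draw $h$ independent constraints $(u,v_a,\pi_a)$ conditioned on $u$, and independently draw $X^1,\dots,X^h$. Every outcome is a client. The client pays $w$ times the probability of the outcome if one of the sites $(v_a,\pi_aX^a)$ is open. The frequency is at most $h\le k$. The instance has polynomial size because $h$ and $R$ are constants.

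Suppose that a labelling $\ell$ has value at least $1-\eta$. Open the sites with $x_{\ell(v)}=1$, at total cost $p$. With probability at least $1-h\eta$, all $h$ constraints are satisfied. Given this, the client is served with probability $hp$. Hence

$$Z^*\ge(1-h\eta)(p+\gamma')-p\ge\gamma$$

for small $\eta$.

Suppose now that the value is at most $\eta$, and let $S$ be any set of sites. Let $\chi_v(x)$ be the indicator of $(v,x)\in S$. Put $F_u(X)=\mathbf E[\chi_v(\pi X)\mid u]$, the expectation being over a random constraint at $u$. The $h$ constraints of a client are conditionally independent, so

$$Z(S)=\mathbf E_uW(F_u).$$

Call $u$ *exceptional* if $\operatorname{Inf}_r(F_u)>\kappa$ for some $r$, and label it with such an $r$. Let $q$ be the probability that $u$ is exceptional. For exceptional $u$, convexity shows that $\operatorname{Inf}_{\pi(r)}(\chi_v)\ge\kappa/2$ with probability at least $\kappa/2$ over the constraints at $u$.

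Each $\chi_v$ has at most $2/(\delta\kappa)$ coordinates with influence at least $\kappa/2$. Label $v$ with a random one of them, and assign all remaining labels arbitrarily. The expected value of this labelling is at least $q\delta\kappa^2/4$. It follows that $q\le4\eta/(\delta\kappa^2)$. By Proposition 3,

$$Z(S)\le(1+\varepsilon/2)A\gamma^2+wq\le(1+\varepsilon)A\gamma^2$$

for small $\eta$. □

**Corollary.** *Let $\varepsilon\in(0,1)$, and let $\theta>0$ be fixed and small enough in terms of $\varepsilon$. Then $\max_S(Z(S)+\theta C)$ has a randomized polynomial-time algorithm with expected ratio at least $(1-\varepsilon)\sqrt{2e\theta\ln(1/\theta)}$. Under UGC it is NP-hard to achieve the ratio $(1+\varepsilon)\sqrt{2e\theta\ln(1/\theta)}$.*

*Proof.* Take $k=\infty$ and apply both theorems with $\varepsilon'=\varepsilon/4$.

For the algorithm, choose $\gamma$ with $(1+2\varepsilon')eL\gamma^2=\theta$. Then $\beta\le(1-\rho)\theta$ for small $\theta$, and so $\mathbf E\,Z(S)+\theta C\ge\rho(Z^*+\theta C)$. Since $L=(\frac12+o(1))\ln(1/\theta)$,

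$$\rho=2eL\gamma=(1+o(1))\sqrt{\frac{2e\theta\ln(1/\theta)}{1+2\varepsilon'}} .$$

For hardness, choose $\gamma$ with $eL\gamma^2=\theta$. Theorem 2 separates a shifted optimum of at least $\gamma C$ from one of at most $(2+\varepsilon')\theta C$. Finally, $2\theta/\gamma=(1+o(1))\sqrt{2e\theta\ln(1/\theta)}$. □

## 5 The linear relaxation and its extreme examples

In this section there is no cardinality constraint, and $Z_{LP}$ is the optimum of (LP). We determine exactly what (LP) guarantees. The rounding and the basic example are those of [1], with the parameters left free.

**Theorem 3.** *Let $\sqrt2-1\le\sigma<1$. A deterministic polynomial-time algorithm finds a set $S$ with*

$$Z(S)\ge(1-\sigma^2)Z_{LP}-\tfrac12(1-\sigma)^2C. \tag{15}$$

*In particular:*

*(a) if $0<\gamma\le1/\sqrt2$ and $Z_{LP}\ge\gamma C$, it earns at least $2\gamma^2C/(1+2\gamma)$;*

*(b) for $0<\theta\le1$, it approximates $Z_{LP}+\theta C$ within the factor $1-(1+\sqrt{2\theta})^{-2}$.*

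*Neither (a) nor (b) can be improved, even for frequency 2.*

*Proof.* Put $\rho=1-\sigma^2$ and $\beta=(1-\sigma)^2/2$. The bound on $\sigma$ gives $\rho+\beta\le1$. For an optimal solution $(y,z)$ of (LP), let $x_i=\rho y_i+\beta$.

By Lemma 1, it suffices for (15) to show that $\prod_{i\in T_l}(1-x_i)\le1-\rho z_l$. Let $h=|T_l|$. By the arithmetic–geometric mean inequality, the product is at most $(1-\beta-\rho z_l/h)^h$. This bound is convex in $z_l$ and is at most 1 at $z_l=0$. So we need only check $z_l=1$, that is, $\varphi(1/h)\ge0$, where

$$\varphi(u)=\sigma^{2u}+\rho u+\beta-1 .$$

We have $\varphi(1)=\beta$ and $\varphi(1/2)=0$. With $a=\sigma^{1/3}>0.72$,

$$6\varphi(1/3)=(a-1)^2(a^4+2a^3+3a^2-2a-1)\ge0,$$

because the last factor is positive at $0.72$ and increases from there on. Convexity of $\varphi$ now gives $\varphi(u)\ge0$ for all $u\le1/3$. This proves (15).

For (a) take $\sigma=1/(1+2\gamma)$. For (b) take $\sigma=1/(1+\sqrt{2\theta})$, so that $\beta=\theta(1-\rho)$.

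For tightness, take a graph on $I$ whose edge weights sum to 1, and let $\mathbf E$ denote the average over its edges $ij$. Put $w=\gamma+1/2$. Each edge is a client who pays $w$ times its weight, and $c_i$ is half the weighted degree of $i$. Then $C=1$, and the point $y_i=1/2$, $z_l=1$ shows that $Z_{LP}\ge\gamma$.

Suppose that every cut has weight at most $1/2+\eta$. Rounding to independent random signs shows that $\mathbf E\,a_ia_j\ge-2\eta$ for every $a\in[-1,1]^I$. Let $S$ have cost $\mu$, and let $e(S)$ be the weight of the edges inside $S$. The choice $a_i=\mathbf 1[i\in S]-\mu$ gives $e(S)\ge\mu^2-2\eta$. Hence

$$Z(S)=w\big(2\mu-e(S)\big)-\mu\le2\gamma\mu-w\mu^2+2w\eta\le\frac{2\gamma^2}{1+2\gamma}+2w\eta. \tag{16}$$

For complete graphs $\eta\to0$ as $m\to\infty$, so (a) is tight. For $\theta=2\gamma^2$ the same instances show that (b) is tight, since

$$\frac{2\gamma^2/(1+2\gamma)+2\gamma^2}{\gamma+2\gamma^2}=1-\frac1{(1+2\gamma)^2}.\qquad\square$$

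Stronger linear programs meet the same obstacle. Write (LP) with a variable $z_{ij}$ for every pair of sites. A *linear strengthening* is obtained by adding variables and inequalities that do not depend on the revenues or costs. They must preserve all points given by $y_i=\mathbf 1[i\in S]$ and $z_{ij}=\max\{y_i,y_j\}$.

Kothari, Meka and Raghavendra ([15], Corollary 1.3), building on [6], prove the following. For each $\eta>0$ there is $\delta>0$ such that, for large $m$, every linear relaxation of Max-Cut on $m$ vertices with fewer than $2^{m^\delta}$ inequalities has integrality gap at least $2-\eta$.

**Proposition 4.** *Let $0<\gamma\le1/\sqrt2$ and $0<\eta<1$. There is $\delta>0$ such that, for large $m$, every linear strengthening with fewer than $2^{m^\delta}$ inequalities has an instance of frequency 2 with $C=1$, relaxed value at least $\gamma-\eta$, and*

$$Z^*\le\frac{2\gamma^2}{1+2\gamma}+3\eta .$$

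*Proof.* The quantities $d_{ij}=2z_{ij}-y_i-y_j$ turn the strengthening into a relaxation of Max-Cut. They satisfy $d_{ij}\le z_{ij}\le1$. By the cited result, there are a graph and a feasible point for which $\mathbf Ed_{ij}$ is at least $2-\eta$ times the weight of the maximum cut.

That weight is at least $1/2$, and $\mathbf Ed_{ij}\le1$. So the maximum cut has weight at most $1/2+\eta$, and $\mathbf Ez_{ij}\ge\mathbf Ed_{ij}\ge1-\eta/2$.

Form the instance of UFLP from this graph as above. Then

$$\sum_ic_iy_i=\mathbf Ez_{ij}-\tfrac12\mathbf Ed_{ij}\le\tfrac12+\tfrac\eta4 .$$

The relaxed value is therefore at least $w(1-\eta/2)-1/2-\eta/4\ge\gamma-\eta$. The bound on $Z^*$ is (16). □

Thus on instances of frequency 2 these linear programs guarantee no more than about $2\gamma^2C$, whereas the algorithm of Section 3 earns $(e^2/2-o(1))\gamma^2\ln^2(1/\gamma)\,C$.
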